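# The Worst-Case Stopping Time of the Multiobjective Accelerated Proximal Gradient Method with Nonmonotone Backtracking Grows Linearly with the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Chen and Tang equip multiobjective FISTA with a backtracking rule that lets the Lipschitz estimate decrease, and they prove an $O(1/k^2)$ rate for a merit function. The method stops when its proximal step is shorter than $\varepsilon$. Let $R$ be the squared radius in their rate and $\kappa=R/\varepsilon^2$. For convex composite problems on $\mathbb R^n$ with Lipschitz gradients, we show that the method stops within $O(n(1+\kappa))$ iterations. Conversely, for $\kappa\ge C$ and $n\ge C\ln^3\kappa$, we construct smooth convex problems on which it needs $\Omega(n\kappa/\ln^3\kappa)$ iterations. The constants depend only on the factor by which the estimate is decreased. A constant stepsize below the inverse Lipschitz constant needs only $O(\kappa^{1/3})$ iterations in every dimension. In Hilbert space the backtracking method may never stop. For two or more objectives we also find the exact asymptotic constant in the $O(1/k^2)$ rate, provided the initial estimate does not exceed the Lipschitz constant.

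**Keywords:** backtracking strategy, accelerated algorithm, multiobjective optimization, stopping criterion, lower bound

## 1 Introduction

An optimization method needs a test that tells it when to stop. This is especially so with several objectives, since the merit function used in the analysis is itself the value of an optimization problem. We study this issue for

$$
(MOP)\qquad \min_{x\in\mathbb R^n}F(x)=(f_1(x)+g_1(x),\dots,f_m(x)+g_m(x))^T,
$$

where all $f_i,g_i:\mathbb R^n\to\mathbb R$ are convex and the $f_i$ are smooth.

Tanabe, Fukuda and Yamashita [2] extended FISTA [3] to (MOP). Huang, Chen and Tang [1] combined their method with the backtracking rule of Scheinberg, Goldfarb and Bai [4]. Each iteration divides the estimate of the Lipschitz constant $L(f)$ by $\sigma>1$, and then multiplies it by $\beta>1$ until a descent test holds. They obtain $u_0(x_k)\le4\beta L(f)R/(k+1)^2$, with $u_0$ and $R$ as in Section 2. Their experiments count the iterations until the proximal step has sup norm below $\varepsilon$. This number is not bounded in [1].

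For constant stepsizes the question is well understood. With one objective and a stepsize below $1/L(f)$, the shortest of the first $k$ steps is $O(k^{-3/2})$ [5–7]. For smooth problems and stepsize $1/L(f)$, Du [8] proved that this exponent is exact. In Hilbert space the steps of FISTA tend to zero [9], although the iterates may converge only weakly [10]. Some nonmonotone backtracking schemes keep the estimate above a fixed floor [11]. The rule in [1] has no floor, and we know of no earlier bound on its stopping time.

Our contributions are as follows. Write $\kappa=R/\varepsilon^2$.

- Under the assumptions of [1], at most $n(1+48\sqrt\sigma\,\kappa)$ steps have length at least $\varepsilon$ (Theorem 6). The bound does not involve $m$, $L(f)$, $\beta$ or the initial estimate.
- For all $\beta,\sigma>1$, this is sharp up to a factor $O(\ln^3\kappa)$ once $\kappa\ge C$ and $n\ge C\ln^3\kappa$, where $C$ depends on $\sigma$ (Theorem 12). In Hilbert space the steps need not tend to zero (Corollary 9). Both examples work for every $m$, including the scalar case.
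- For $m\ge2$ and an initial estimate at most $L(f)$, we find the best constant that can asymptotically replace $4\beta$. It depends on whether $\log_\beta\sigma$ is rational (Theorem 13).

The lower bound makes the method follow a discrete screw line, in the sense of von Neumann and Schoenberg [12], that is also self-contracted [13]. Steering an iteration along a curve in Hilbert space goes back to Hundal [14] and is used in [10]. In those examples the steps vanish. Here they must stay long, and the curve must fit into few dimensions. To reduce the dimension we combine Maurey's sampling argument [15] with Jackson's kernel.

Section 2 collects definitions and an interpolation lemma. Section 3 states the algorithm and its basic inequalities. Section 4 treats the stopping time and Section 5 the convergence rate. Section 6 concludes.

## 2 Preliminary Results

Vectors in $\mathbb R^m$ are compared componentwise, and $\|\cdot\|$ is the Euclidean norm. Let $X^*$ be the set of weakly Pareto optimal points and $\mathcal L=\{x:F(x)\le F(x_0)\}$. The merit function is

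$$u_0(x)=\sup_{u}\min_i\,[F_i(x)-F_i(u)].$$

We use the assumptions of [1] throughout.

**Assumption 1.** Each $\nabla f_i$ is Lipschitz continuous with constant $L(f)$.

**Assumption 2.** For every $x\in\mathcal L$ there is $x^*\in X^*$ with $F(x^*)\le F(x)$, and

$$R:=\sup_{F^*\in F(X^*\cap\mathcal L)}\ \inf_{F(u)=F^*}\|u-x_0\|^2<\infty .$$

Since $F$ is continuous, it follows that

$$\text{for every }x\in\mathcal L\text{ there is }u\text{ with }F(u)\le F(x)\text{ and }\|u-x_0\|^2\le R.\tag{1}$$

If all objectives equal one function $f$ that has a minimizer, then Assumption 2 holds with $R=\operatorname{dist}(x_0,\arg\min f)^2$.

The next lemma is a form of smooth convex interpolation [16]. We include its short proof.

**Lemma 3.** Let $\ell_j$ be continuous affine functions on a Hilbert space, with gradients $G_j$ and with $G_j$ and $\ell_j(0)$ bounded. Let $L>0$. There is a convex $f$ with $L$-Lipschitz gradient such that $f(u)=\ell_k(u)$ and $\nabla f(u)=G_k$ whenever

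$$\ell_k(u)-\ell_j(u)\ge\frac{\|G_j-G_k\|^2}{2L}\quad\text{for all }j.\tag{2}$$

*Proof.* Put $\Phi=\sup_j[\ell_j+\|G_j\|^2/(2L)]$ and take the Moreau envelope $f(u)=\min_w[\Phi(w)+\frac L2\|u-w\|^2]$. At $w=u-G_k/L$, the $j$th term of $\Phi$ equals

$$\ell_j(u)+\frac{\|G_j-G_k\|^2-\|G_k\|^2}{2L}.$$

By (2) it is largest for $j=k$. Hence $L(u-w)=G_k\in\partial\Phi(w)$, so $w$ attains the minimum. This gives the stated value and gradient. ∎

## 3 The Accelerated Proximal Gradient Method with Backtracking

The subproblem of [1, 2] is

$$
\begin{aligned}
\psi_{x,y}(w)&=\max_i\,[f_i(y)+\langle\nabla f_i(y),w-y\rangle+g_i(w)-F_i(x)],\\
p_L(x,y)&=\arg\min_w\,\big[\psi_{x,y}(w)+\tfrac L2\|w-y\|^2\big].
\end{aligned}
$$

**Algorithm 1** ([1]). Choose $x_{-1}=x_0$, $L_{-1}>0$, $\beta,\sigma>1$ and $\varepsilon>0$. Set $t_{-1}=0$. For $k=0,1,\dots$:

1. Set $L=L_{k-1}/\sigma$.
2. Compute
$$t=\frac{1+\sqrt{1+4t_{k-1}^2L/L_{k-1}}}2,\quad \theta=\frac{t_{k-1}-1}t,\quad y=x_k+\theta(x_k-x_{k-1}),\quad \hat x=p_L(x_k,y).$$
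3. Replace $L$ by $\beta L$ and return to Step 2, unless
$$f_i(\hat x)\le f_i(y)+\langle\nabla f_i(y),\hat x-y\rangle+\tfrac L2\|\hat x-y\|^2\quad\text{for all }i.\tag{3}$$
4. Set $(L_k,t_k,\theta_k,y_k,x_{k+1})=(L,t,\theta,y,\hat x)$ and $d_k=y_k-x_{k+1}$.

We let the sequences run forever and define the *stopping time*

$$\tau=\min\{k:\|d_k\|_\infty<\varepsilon\}.$$

We read the pseudocode of [1] as its proof and experiments require. The test (3) concerns the smooth parts, $(t,y)$ is computed for every trial, and the stopping test uses the accepted step. The printed stopping test contains the unknown $L(f)$, and Remark 10 discusses that version.

Put

$$A_0=0,\quad A_{k+1}=\frac{t_k^2}{L_k},\quad a_k=\frac{t_k}{L_k},\quad G_k=L_kd_k,\quad z_k=x_{k-1}+t_{k-1}(x_k-x_{k-1}).$$

Step 2 gives $t_k\ge1$ and

$$A_{k+1}=A_k+a_k=L_ka_k^2,\qquad \sqrt{A_{k+1}}-\sqrt{A_k}=\frac{L_k^{-1/2}}{1+\sqrt{1-1/t_k}},\tag{4}$$

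$$y_k=\frac{A_kx_k+a_kz_k}{A_{k+1}},\qquad x_{k+1}=\frac{A_kx_k+a_kz_{k+1}}{A_{k+1}},\qquad z_k-z_{k+1}=a_kG_k=t_kd_k.\tag{5}$$

Conversely, fix $(L_k)$ and any points $z_0,z_1,\dots$. Then (5), with $x_0=z_0$, defines $x_k,y_k,G_k,d_k$. They satisfy $y_k=x_k+\theta_k(x_k-x_{k-1})$ and $x_{k+1}=y_k-G_k/L_k$. We call these data a *trajectory*. To each trajectory we attach numbers $\phi_k$ and affine functions $\ell_k$ and $h_k$:

$$
\begin{gathered}
\phi_0=0,\qquad \ell_k(u)=\phi_k+\langle G_k,u-x_k\rangle,\qquad \phi_{k+1}=\ell_k(x_{k+1})+\tfrac{L_k}2\|d_k\|^2,\\
h_k(u)=\|z_{k+1}-u\|^2-\|z_k-u\|^2 .
\end{gathered}\tag{6}
$$

**Lemma 4.** Every trajectory satisfies, for all $u$,

$$\sum_{k<l}a_k[\phi_l-\ell_k(u)]=\tfrac12\|x_0-u\|^2-\tfrac12\|z_l-u\|^2,\tag{7}$$

$$\phi_k-\phi_{k+1}=\frac{h_k(x_k)}{2A_{k+1}},\qquad \ell_k(u)=\phi_k+\frac{h_k(u)-h_k(x_k)}{2a_k}.\tag{8}$$

*Proof.* By (4)–(6),

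$$A_{k+1}\phi_{k+1}-A_k\phi_k-a_k\ell_k(u)=\langle a_kG_k,z_{k+1}-u\rangle+\tfrac12\|a_kG_k\|^2=-\tfrac12h_k(u).$$

Summation gives (7), and $u=x_k$ gives the first part of (8). The second part holds because $\nabla h_k=2a_kG_k$. ∎

As in [1, 2], let $W_k(u)=\min_i[F_i(x_k)-F_i(u)]$. The next proposition rearranges their estimates so that any two iterations can be compared.

**Proposition 5.** For a run of Algorithm 1, the following hold.

(i) $W_l(u)\le\phi_l-\ell_k(u)$ for all $u$ and all $k<l$.

(ii) $x_k\in\mathcal L$ for all $k$, and $0\le\theta_k\le\sqrt\sigma$ for $k\ge1$.

(iii) All $x_k$ and $z_k$ lie within $2\sqrt R$ of $x_0$, and $u_0(x_k)\le R/(2A_k)$ for $k\ge1$.

*Proof.* Write $\psi=\psi_{x_k,y_k}$. Optimality gives $G_k\in\partial\psi(x_{k+1})$, and convexity gives $\psi(u)\le-W_k(u)$. With (3),

$$\max_i[F_i(x_{k+1})-F_i(x_k)]\le\psi(x_{k+1})+\tfrac{L_k}2\|d_k\|^2\le-W_k(u)+\phi_{k+1}-\ell_k(u).$$

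Hence $W_{k+1}(u)\le\phi_{k+1}-\ell_k(u)$. The choice $u=x_k$ gives $F_i(x_{k+1})-F_i(x_k)\le\phi_{k+1}-\phi_k$ for all $i$. These two facts imply (i).

For $k\ge1$ we have $\theta_k\ge0$ and $L_k\theta_k^2\le L_{k-1}A_k/A_{k+1}\le L_{k-1}\le\sigma L_k$. Moreover,

$$\phi_{k+1}-\phi_k=\tfrac{L_k}2\big(\theta_k^2\|x_k-x_{k-1}\|^2-\|x_{k+1}-x_k\|^2\big).$$

Thus $\phi_k+\frac12L_{k-1}\|x_k-x_{k-1}\|^2$ is nonincreasing. So $F_i(x_k)-F_i(x_0)\le\phi_k\le0$, which proves (ii).

By (i) and (7),

$$2A_kW_k(u)+\|z_k-u\|^2\le\|x_0-u\|^2.\tag{9}$$

Choose $u$ by (1) for $x=x_k$. Then $W_k(u)\ge0$, so $\|z_k-x_0\|\le2\sqrt R$. The same bound holds for $x_k$, which is a convex combination of the $z_j$. Finally, any $u'$ with $W_k(u')>0$ lies in $\mathcal L$. Choosing $u$ by (1) for $x=u'$ gives $W_k(u')\le W_k(u)\le R/(2A_k)$. ∎

## 4 Stopping Time

In this section $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\sigma$.

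### 4.1 An upper bound

The proof shows that the inner products of each step with all earlier steps have a bounded sum of absolute values. A rank inequality then limits the number of long steps.

**Theorem 6.** Under Assumptions 1 and 2,

$$\tau\le\#\{k:\|d_k\|\ge\varepsilon\}\le n\Big(1+\frac{48\sqrt\sigma\,R}{\varepsilon^2}\Big).$$

*Proof.* For $k\le l$ put $D_{kl}=\phi_l-\ell_k(x_l)$. Then $D_{ll}=0$, and $D_{kl}\ge W_l(x_l)=0$ for $k<l$. By (7), (8) and Proposition 5(iii),

$$\sum_{k\le l}a_kD_{kl}\le2R,\qquad A_{k+1}|\phi_{k+1}-\phi_k|\le8R.$$

The coefficients in $d_l=(1+\theta_l)x_l-\theta_lx_{l-1}-x_{l+1}$ sum to zero. Hence, for $k<l$,

$$\langle G_k,d_l\rangle=\theta_l(\phi_l-\phi_{l-1})-(\phi_{l+1}-\phi_l)-(1+\theta_l)D_{kl}+\theta_lD_{k,l-1}+D_{k,l+1}.$$

Take absolute values, multiply by $a_k$ and sum over $k<l$. Since $a_kG_k=t_kd_k$ and $t_k\ge1$,

$$\sum_{k<l}|\langle d_k,d_l\rangle|\le12(1+\theta_l)R\le24\sqrt\sigma\,R.$$

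Take any $N$ indices with $\|d_k\|\ge\varepsilon$. Let $E$ be the Gram matrix of the corresponding unit vectors $d_k/\|d_k\|$. It has trace $N$, rank at most $n$, and entries of modulus at most one. Therefore

$$\frac{N^2}n\le\operatorname{tr}E^2\le\sum_{k,l}|E_{kl}|\le N+\frac{48\sqrt\sigma\,RN}{\varepsilon^2}.\qquad∎$$

**Remark 7.** Several nearby methods have dimension-free bounds. Inequality (9) and the inclusion $x_k\in\mathcal L$ hold for any estimates $L_k$ that pass (3).

Suppose every accepted step satisfies (3) with $(1-\delta)L$ in place of $L$, where $0<\delta<1$. Insert the factor $1-\delta$ before $L_k\|d_k\|^2/2$ in (6). The left side of (9) then gains $\delta\sum_{j<k}\|z_{j+1}-z_j\|^2$, and so

$$\delta\sum_kt_k^2\|d_k\|^2\le R.$$

This type of estimate is familiar from [5]. It gives $\tau\le R/(\delta\varepsilon^2)$. For a constant $L>L(f)$, as in [2], it applies with $\delta=1-L(f)/L$ and $t_k\ge(k+1)/2$. Hence

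$$\tau\le\big(12R/(\delta\varepsilon^2)\big)^{1/3}.$$

If instead $L_k\in[L_{\min},L_{\max}]$, then (4) gives $\|d_k\|\le4\sqrt R/t_k\le8\sqrt{RL_{\max}/L_{\min}}/(k+1)$.

### 4.2 From helices to objective functions

Let $N\in\mathbb N\cup\{\infty\}$. A bounded sequence $(v_k)_{0\le k\le N}$ in a Hilbert space $\mathcal H$ is a *helix* if $\|v_j-v_k\|^2=V(|j-k|)$ for some function $V$. Put $S(i)=V(i)-V(i-1)$. We call the helix *admissible* if

$$S(1)=1,\qquad 0\le S(i)\le\min\{8,\sigma^{(i-1)/2}\}\quad(1\le i\le N).\tag{10}$$

Algorithm 1 can be made to follow any admissible helix. Some extra coordinates are needed to absorb the initial transient.

**Proposition 8.** Let $(v_k)$ be an admissible helix, $s_0=\inf_iS(i)$ and $L_{-1}=\sigma$. There are $K\le C(1+\ln(1/s_0))$, a convex function $f$ on $\mathcal H\times\mathbb R^K$ and a point $x_0$ with the following properties. If $s_0=0$, then $\mathbb R^K$ means $\ell^2$.

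(i) $L(f)\le C$, and $f$ has a minimizer within squared distance $\sup V+C$ of $x_0$.

(ii) With $f_i=f$ and $g_i=0$, Algorithm 1 accepts its first trial and has $t_k\le\sigma/(\sigma-1)$ for every $k<N$. The $\mathcal H$-component of $z_k$ is $v_k$ for every $k\le N$.

*Proof.* Put $L_k=\sigma^{-k}$, $T=\sigma/(\sigma-1)$ and $\lambda=\sigma^{-1/2}$. The map $t\mapsto\frac12+\sqrt{\frac14+t^2/\sigma}$ is increasing and $\lambda$-Lipschitz on $t\ge0$, and it fixes $T$. Hence $t_k$ increases from $t_0=1$ to $T$, and

$$t_k=T-O(\lambda^k),\qquad a_k=t_k\sigma^k,\qquad A_{k+1}=t_k^2\sigma^k.$$

For a trajectory and indices $j\ne k$ with $j<N$ and $k\le N$, define the gap

$$\Gamma_{jk}=\min\{\phi_k-\ell_j(x_k),\ \ell_k(z_k)-\ell_j(z_k)\}.$$

The second entry is omitted if $k=N$. Write $\iota=\min\{j,k\}$. In a product of two trajectories the $\phi_k$ and $\ell_k$ add, so each gap is at least the sum of the two gaps.

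*Step 1: the trajectory $z_k=v_k$.* Extend $S$ to $\mathbb Z$ by $S(i)=0$ for $i>N$ and $S(1-i)=-S(i)$. Then $h_j(v_l)=S(j+1-l)$. For $k\ge1$,

$$x_k=\sum_{i=1}^k\frac{a_{k-i}}{A_k}\,v_{k+1-i},\qquad \frac{a_{k-i}}{A_k}=\sigma^{1-i}\Big(\frac1T+O(\lambda^{k-i})\Big).$$

Since $|S|\le8$ and $\sigma^{-1}=\lambda^2$, we obtain, for $k=0$ as well,

$$h_j(x_k)=\frac1T\sum_{i\ge1}\sigma^{1-i}S(j-k+i)+O(\lambda^k).\tag{11}$$

In particular $h_k(x_k)=H+O(\lambda^k)$, where $H=T^{-1}\sum_{i\ge1}\sigma^{1-i}S(i)$.

Adding one constant to all $\phi_k$ and $\ell_k$ does not change the gaps. Choose it so that $\phi_N=H/(2T\sigma^N)$, or so that $\phi_k\to0$ if $N=\infty$. Then (8) and $1-\sigma^{-1}=1/T$ give

$$\phi_k=\frac H{2T\sigma^k}+O(\lambda^{3k}),\qquad \ell_j(u)=\frac{h_j(u)}{2T\sigma^j}+O(\lambda^{3j})\quad\text{for }u\in\operatorname{conv}\{v_l\}.$$

Combine this with (11). Up to errors $O(\lambda^{3\iota})$,

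$$
\phi_k-\ell_j(x_k)=\frac1{2T^2\sigma^k}\begin{cases}\sum_{i=1}^{j-k}\sigma^{1-i}S(i),&j>k,\\[2pt] \sum_{i=1}^{k-j}\sigma^{i}S(i),&j<k,\end{cases}
$$

$$\ell_k(z_k)-\ell_j(z_k)=\frac{\sigma^{-k}-\sigma^{-j}S(j+1-k)}{2T}.$$

For $j>k$, both right sides are at least $c\sigma^{-k}$ by (10). For $j<k$, both are at least $c\,S(k-j)\sigma^{-j}$. As $s_0\le1$, there are constants $c_1,C_1$ with

$$\Gamma_{jk}\ge\lambda^{2\iota}(c_1s_0-C_1\lambda^\iota).\tag{12}$$

*Step 2: a correcting trajectory.* Let $K$ be the least positive integer with $(C_1+1)\lambda^K\le c_1s_0$, and let $K=\infty$ if $s_0=0$. Put $b=4T^3(C_1+1)$ and

$$b_0=2b,\qquad b_i=\frac{b\lambda^i}{t_i-1}\quad(1\le i<K),\qquad b_i=0\quad(i\ge K).$$

In $\mathbb R^K$ take a trajectory whose increments $z_{i+1}-z_i$ are orthogonal with squared lengths $b_i$. Then $h_j(z_l)=b_j$ for $l\le j$, and $h_j(z_l)=-b_j$ for $l>j$. By (8), $\phi_i-\phi_{i+1}=b_i/(2A_{i+1})$. For $u\in\{x_k,z_k\}$, (8) also gives

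$$\ell_j(u)=\phi_j\quad(j\ge k),\qquad \ell_j(u)\le\phi_j-\frac{b_j}{a_j}\Big(1-\frac{A_j}{A_k}\Big)\quad(j<k).$$

For $1\le i<K$, the identity $t_i-1=A_i/a_i$ gives $b_i/A_{i+1}=b\lambda^i(1/A_i-1/A_{i+1})$. Hence, for $1\le j<\min\{k,K\}$,

$$\frac{b_j}{a_j}\Big(1-\frac{A_j}{A_k}\Big)=b\lambda^j\Big(\frac1{A_j}-\frac1{A_k}\Big)\ge2(\phi_j-\phi_k).$$

For $j=0$ the left side is $2b$, while $\phi_0-\phi_k\le3b/2$. In every case $\Gamma_{jk}\ge b_\iota/(4A_{\iota+1})$. This is nonnegative, and it is at least $(C_1+1)\lambda^{3\iota}$ when $\iota<K$.

*Step 3: interpolation.* Take the product of the two trajectories. By (12) and Step 2, its gaps satisfy $\Gamma_{jk}\ge\lambda^{3\iota}$. Also $\|G_k\|^2=(1+b_k)/a_k^2\le C\lambda^{4k}$.

If $N<\infty$, add the constant function $\ell_N\equiv\phi_N$, with $G_N=0$. For $k<N$ we have $h_k(z_l)\ge0$ when $l\le k$, and $h_k(z_k)\ge1$. The weight of $z_k$ in $x_k$ is at least $1/T$, so $h_k(x_k)\ge1/T$. Therefore $\phi_k$ decreases, and

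$$\ell_k(x_k)-\phi_N\ge\frac1{2TA_{k+1}},\qquad \ell_k(y_k)-\phi_N\ge\frac{L_k}2\|d_k\|^2\ge\frac1{2A_{k+1}}.$$

Here we used $\ell_k(y_k)=\phi_{k+1}+\frac{L_k}2\|d_k\|^2$. Both bounds are at least $c\lambda^{2k}$.

Since $y_k$ lies between $x_k$ and $z_k$, condition (2) holds with $L=C$ at $u=x_k$ for $k\le N$ and at $u=y_k$ for $k<N$. Let $f$ be given by Lemma 3.

*Step 4: the run.* Suppose the algorithm has followed the trajectory up to $x_k$, where $k<N$. Its first trial is $L=L_k$, which gives $y=y_k$ and $\hat x=y_k-G_k/L_k=x_{k+1}$. The tangent of $f$ at $y_k$ is $\ell_k$, and $f(x_{k+1})=\phi_{k+1}$. By (6), the test (3) holds with equality. Induction proves (ii).

If $N<\infty$, then $\nabla f(x_N)=0$. If $N=\infty$, then $f(u)\ge\lim_k\ell_k(u)=\lim_k f(x_k)$ for every $u$, so any weak cluster point of the bounded sequence $(x_k)$ minimizes $f$. In both cases a minimizer lies in the closed convex hull of the $z_l$. Finally, $\|z_l-z_0\|^2\le\sup V+\sum_ib_i\le\sup V+C$. ∎

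**Corollary 9.** For all $\beta,\sigma>1$, there are a convex function on $\ell^2$ with Lipschitz gradient and a minimizer, and a run of Algorithm 1 on it, such that $\|d_k\|_\infty\ge c$ for every $k$. The iterates have no norm-convergent subsequence.

*Proof.* Let $(e_k)$ be the standard basis of $\ell^2$. The helix $v_k=e_k/\sqrt2$ has $S(1)=1$ and $S(i)=0$ for $i\ge2$, so Proposition 8 applies. By (5), $\langle d_k,e_k\rangle=1/(\sqrt2\,t_k)\ge c$. For $k\ge1$ also $\langle x_k,e_k\rangle=1/(\sqrt2\,t_{k-1})\ge c$, which rules out a convergent subsequence. ∎

**Remark 10.** In Hilbert space, knowing $L(f)$ and testing $\|p_{L(f)}(x_k,y_k)-y_k\|_\infty<\varepsilon$ would not restore termination for composite problems. Add to the example above

$$g(x)=\sum_{k\ge2}\max\{0,\langle x-x_k,e_k\rangle\}.$$

This function is finite, convex and nonnegative. It vanishes on the closed convex hull of the iterates, so the run is unchanged and a minimizer still exists. The subproblem separates by coordinates, and $\langle G_k,e_k\rangle>0$. For $k\ge2$,

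$$\langle y_k-x_k,e_k\rangle=\frac{1-1/t_{k-1}}{\sqrt2\,t_k}\ge c.$$

Hence $p_{L(f)}$ moves that coordinate of $y_k$ by at least $\min\{c,1/L(f)\}$. For $k=0,1$ it moves it by $\langle G_k,e_k\rangle/L(f)>0$.

### 4.3 A matching lower bound

The helix $e_k/\sqrt2$ uses one dimension per step. We now construct a helix of squared diameter $O(M)$ that makes about $M/\ln^3M$ steps per dimension.

**Lemma 11.** Let $M\ge C$ and $B\ge1$ be integers, and let $N=4BM$. There is an admissible helix $v_0,\dots,v_N$ in dimension at most $CB\ln^3M$ such that

$$\min_iS(i)\ge cN^{-2},\qquad V(N)\le CM,\qquad \|v_{k+1}-v_k\|_\infty\ge c\quad(k<N).$$

*Proof.* Fix $\eta\in(0,1/10]$ with $(1+5\eta)/(1-\eta)^2\le\sqrt\sigma$, and assume $M\ge1/\eta$. Let $s$ range over $\frac12,\frac32,\dots,N-\frac12$. We construct $S$ from a sparse sine polynomial with nonnegative coefficients.

*Step 1: a sparse square wave.* For $1\le j\le M$ put

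$$\omega_j=\frac{(2j-1)\pi}{2M},\qquad w_j=\frac1{M\sin(\omega_j/2)}.$$

We have $\sin(\omega s)/\sin(\omega/2)=1+2\sum_{1\le l<s}\cos l\omega$, and $\sum_j\cos l\omega_j=0$ for $1\le l<2M$. Therefore

$$\sum_jw_j\sin(\omega_js)=1\quad(s<2M),\qquad \Lambda:=\sum_jw_j\le\sum_j\frac2{2j-1}\le C\ln M.$$

Draw $r=\lceil8\Lambda^2\eta^{-2}\ln(8M)\rceil$ indices independently with probabilities $w_j/\Lambda$, and average the functions $\Lambda\sin(\omega_js)$. For a fixed $s<2M$, Hoeffding's inequality bounds the probability of an error above $\eta/2$ by

$$2\exp\big(-r\eta^2/(8\Lambda^2)\big)\le\frac1{4M}.$$

So some sample has error at most $\eta/2$ at all $2M$ points. The sampled function changes sign under $s\mapsto s+2M$. Add $\frac\eta2\sin(\pi s)$ to it and call the result $Q$. Then

$$Q(s)\ge1-\eta\quad(s<2M),\qquad |Q(s)|\le1+\eta\quad\text{for all }s.\tag{13}$$

The function $Q$ has $r+1\le C\ln^3M$ terms, with positive coefficients and frequencies in $[\pi/(2M),\pi]$.

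*Step 2: localization.* Put $\nu=\pi/N$ and $\xi(s)=B\sin(\nu s/2)$. Jackson's kernel is

$$J(s)=\Big(\frac{\sin(B\nu s/2)}{\xi(s)}\Big)^4=\sum_{|l|\le2B-2}J_l\,e^{\mathrm il\nu s}.$$

The sequence $(J_l)$ is the convolution square of the triangular probability vector $(B-|l|)_+/B^2$. So it is even, nonincreasing in $|l|$, at most $1/B$, and has sum one. Also $|l\nu|<\pi/(2M)$ on its support. Define

$$P(s)=J(s)\,\big(Q(s)+2\xi(s)\big).$$

We have

$$
\begin{aligned}
J(s)\sin(\omega s)&=\sum_lJ_l\sin((\omega+l\nu)s),\\
J(s)\sin(\nu s/2)&=\sum_{l\ge0}(J_l-J_{l+1})\sin((l+\tfrac12)\nu s).
\end{aligned}
$$

Thus $P(s)=\sum_\alpha\gamma_\alpha\sin(\zeta_\alpha s)$, with $\gamma_\alpha\ge0$, $\zeta_\alpha\in(0,2\pi)$ and at most $4B(r+2)$ terms. We do not merge repeated frequencies.

For $s>2M$ we have $2\xi(s)\ge2B\sin(\pi/(4B))\ge\sqrt2$. With (13), this gives $P(s)\ge0$ for every $s$. Next, $J\le\min\{1,\xi^{-4}\}$ and $s/(4M)\le\xi(s)\le s/(2M)$. Also $J(\frac12)\ge\cos(\pi/(4M))\ge1-\eta$. Hence

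$$P(\tfrac12)\ge(1-\eta)^2,\qquad 0\le P(s)\le\min\Big\{1+\eta+\frac sM,\ 4,\ 4\Big(\frac{4M}s\Big)^3\Big\}.\tag{14}$$

*Step 3: the helix.* Identify $\mathbb C$ with $\mathbb R^2$. Put $\tilde v_0=0$ and

$$\tilde v_{k+1}-\tilde v_k=\Big(\big(\sqrt{\gamma_\alpha\sin(\zeta_\alpha/2)}\;e^{\mathrm ik\zeta_\alpha}\big)_\alpha,\ \frac1N\Big).$$

Summing geometric series gives

$$\|\tilde v_{k+i}-\tilde v_k\|^2=\sum_\alpha\gamma_\alpha\frac{\sin^2(i\zeta_\alpha/2)}{\sin(\zeta_\alpha/2)}+\frac{i^2}{N^2}.$$

So $(\tilde v_k)$ is a helix, with $\tilde S(i)=P(i-\frac12)+(2i-1)/N^2$. By (14),

$$(1-\eta)^2\le\tilde S(1)\le2,\qquad N^{-2}\le\tilde S(i)\le5,\qquad \sum_{i\le N}\tilde S(i)\le CM.$$

For $i\ge2$ we also have $\tilde S(i)\le1+\eta+2\eta i\le(1+5\eta)^{i-1}$. By the choice of $\eta$, the helix $v_k=\tilde v_k/\sqrt{\tilde S(1)}$ is admissible. It satisfies the first two bounds of the lemma.

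*Step 4: the sup norm.* The term $\frac\eta2\sin(\pi s)$ of $Q$ contributes to $\tilde v_{k+1}-\tilde v_k$ the coordinates $(-1)^k\rho_le^{\mathrm ikl\nu}$, $|l|\le2B-2$. Here

$$\rho_l=\sqrt{\tfrac\eta2J_l\cos(l\nu/2)}\ \ge\ \tfrac12\sqrt{\eta J_l}\ \ge\ \tfrac12\sqrt{\eta B}\,J_l.$$

Pad this block with zeros to $8B$ complex coordinates and apply the unitary discrete Fourier transform. Distances do not change. The new coordinates have moduli

$$(8B)^{-1/2}\Big|\sum_l\rho_l\,e^{\mathrm il(k\nu-2\pi a/(8B))}\Big|,\qquad a=0,\dots,8B-1.$$

For some $a$ we have $|k\nu-2\pi a/(8B)|\le\pi/(8B)$. All phases then lie in $[-\pi/4,\pi/4]$, so that modulus is at least $\sqrt\eta/8$. Taking a real or imaginary part and normalizing gives $\|v_{k+1}-v_k\|_\infty\ge\sqrt\eta/16$. The total dimension is at most $CB\ln^3M$. ∎

**Theorem 12.** Let $\beta,\sigma>1$, $m\ge1$, $L_{-1}>0$ and $\varepsilon>0$. Let $\kappa\ge C$ and $n\ge C\ln^3\kappa$. There is an instance of (MOP) on $\mathbb R^n$ with $g_i=0$ that satisfies Assumptions 1 and 2, with $L(f)\le CL_{-1}$ and $R\le\kappa\varepsilon^2$, on which

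$$\tau\ge\frac{c\,n\kappa}{\ln^3\kappa}.$$

*Proof.* Apply Proposition 8 to the helix of Lemma 11. Here $K\le C\ln N\le CB\ln M$. By (5), we obtain a problem in dimension at most $C_2B\ln^3M$ with

$$R\le C_2M,\qquad \|d_k\|_\infty\ge c_2\quad\text{for all }k<4BM.$$

We may assume $c_2\le1\le C_2$.

Put $\alpha=\varepsilon/c_2$. Replace $f$ by $(L_{-1}/\sigma)\,\alpha^2f(\cdot/\alpha)$ and $x_0$ by $\alpha x_0$. This multiplies the iterates by $\alpha$, and it multiplies $L(f)$ and all estimates by $L_{-1}/\sigma$. Choose

$$M=\lfloor c_2^2\kappa/C_2\rfloor,\qquad B=\lfloor n/(C_2\ln^3\kappa)\rfloor,$$

and add unused coordinates to reach dimension $n$. For $C$ large, these values are allowed in Lemma 11. Then $R\le\kappa\varepsilon^2$ and $\tau\ge4BM\ge c\,n\kappa/\ln^3\kappa$. ∎

Since $\|d_k\|\ge\|d_k\|_\infty$, Theorems 6 and 12 both remain valid if the stopping test uses the Euclidean norm. In the examples $A_k$ grows geometrically, so the merit values converge linearly by Proposition 5(iii). The stopping test does not detect this.

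## 5 Convergence Rate

We now determine how far the constant $4\beta$ in the merit bound of [1] can be lowered. Define

$$
\mu=\begin{cases}\dfrac1q\displaystyle\sum_{j=1}^q\beta^{-j/(2q)},&\text{if }\log_\beta\sigma\text{ is rational with reduced denominator }q,\\[10pt] \displaystyle\int_0^1\beta^{-s/2}\,ds,&\text{otherwise.}\end{cases}
$$

**Theorem 13.** Fix $\beta,\sigma>1$ and $m\ge2$. Let $U_N$ be the supremum of $u_0(x_N)/(L(f)R)$ over all runs of Algorithm 1 that satisfy Assumptions 1 and 2, with $R>0$ and $L_{-1}\le L(f)$. Then

$$\lim_{N\to\infty}N^2U_N=\frac2{\mu^2}.$$

The limit is the same if only $n=1$ is allowed.

*Proof.* Normalize $L(f)=1$ and write $L_{-1}=\beta^s$. With braces denoting fractional parts, put

$$\hat L_k=\beta^{\{s-(k+1)\log_\beta\sigma\}},\qquad \Sigma_N(s)=\sum_{k<N}\hat L_k^{-1/2}.$$

Then $\inf_s\Sigma_N(s)/N\to\mu$. In the irrational case this follows from the equidistribution of an irrational rotation, which is uniform in $s$. In the rational case the fractional parts cycle through $s'+j/q$, $0\le j<q$, for some $s'\in[0,1/q)$. The infimum of the mean is approached as $s'\uparrow1/q$.

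Every trial $L\ge1$ passes (3), so $L_k<\beta$ by induction. The ratio $L_k/\hat L_k$ is an integer power of $\beta$, and hence $L_k\le\hat L_k$. By (4), $\sqrt{A_N}\ge\Sigma_N(s)/2$. Proposition 5(iii) now gives $\limsup N^2U_N\le2/\mu^2$.

For the lower bound we use the one-dimensional linear example for constant-step FISTA [17], together with an inactive objective that controls the line search. Compute $A_k$ from the estimates $\hat L_k$ and put $\gamma=1/A_N$. Take

$$x_0=1,\qquad f_1=0,\qquad f_i(x)=x^2/2\quad(i\ge2),\qquad g_i(x)=\gamma|x|.$$

Then $X^*=\{0\}$ and $R=1$. We show by induction that $L_k=\hat L_k$ and $z_{k+1}=1-\gamma A_{k+1}$ for $k<N$.

Every trial point $y$ lies in $[z_k,x_k]\subset(0,1]$. All pieces of $\psi_{x_k,y}$ have positive slope at $y$, so $\hat x\ne y$. The test (3) therefore holds exactly when $L\ge1$, which gives $L_k=\hat L_k$.

The point

$$w=y_k-\frac\gamma{L_k}=\frac{A_kx_k+a_k(1-\gamma A_{k+1})}{A_{k+1}}$$

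lies in $[0,x_k]$ and solves the subproblem for the first objective alone. At $w$, every other piece is at most $F_2(w)-F_2(x_k)\le\gamma(w-x_k)$, which is the value of the first piece. Hence $x_{k+1}=w$, and the induction is complete.

Since $a_k\le\sqrt{A_N}$ for $k<N$,

$$x_N=1-\frac1{A_N^2}\sum_{k<N}a_kA_{k+1}=\frac12-\frac1{2A_N^2}\sum_{k<N}a_k^2=\frac12-O(A_N^{-1/2}).$$

Also $t_k\ge(k+1)/(2\sqrt\beta)$, so (4) gives $\sqrt{A_N}=\Sigma_N(s)/2+O(\ln N)$, uniformly in $s$. Thus

$$u_0(x_N)\ge\gamma x_N=\frac{2-o(1)}{\Sigma_N(s)^2}.$$

Taking the supremum over $s$ finishes the proof. ∎

For $\beta=2$, the value used in the experiments of [1], the constant $4\beta=8$ can be lowered asymptotically to $4$ when $\sigma=2$. It can be lowered to about $2.80$ when $\log_2\sigma$ is irrational. Neither value can be improved.

## 6 Conclusion

The merit bound of [1] can be improved only in its constant, and Theorem 13 gives the best asymptotic value for $m\ge2$ and $L_{-1}\le L(f)$. The stopping time behaves differently. For $\kappa\ge C$ and $n\ge C\ln^3\kappa$, its worst case lies between $c\,n\kappa/\ln^3\kappa$ and $Cn\kappa$, compared with $O(\kappa^{1/3})$ for a constant stepsize below $1/L(f)$.

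The slow examples pass the descent test with equality while the estimates decrease geometrically. By Remark 7, a fixed margin in the test or a floor on the estimates removes the dependence on $n$. We have not determined the exact power of the logarithm, or the stopping time in dimensions below $C\ln^3\kappa$.
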